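# A Short Proof of the Hypergeometric Tail Inversion Bound for VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-contained one-page proof of the generalization bound of Leboeuf, LeBlanc and Marchand, with the same constants and for every ghost sample size. One application of the mean value theorem replaces the Greenberg–Mohri theorem quoted in the original proof, and one inclusion of events replaces its lemmas on the hypergeometric distribution. We also show that the constant 4 in the bound is optimal, and that the companion relative deviation bound and lower bound follow in a few lines.

## 1. Introduction

Vapnik and Chervonenkis (1971) controlled the risk of all classifiers in a class at once by comparing the sample with an independent ghost sample, and then splitting the pooled data at random. Later work, including that of Anthony and Shawe-Taylor (1993) and Catoni (2004), reduced the constants that this method produces. For transduction, Vapnik (1982) and Blum and Langford (2003) computed the hypergeometric tails of the random split exactly (see Derbeko et al., 2004). Starting from the binomial tail inversion of Langford (2005), Leboeuf, LeBlanc and Marchand (2021) obtained a bound of this kind on the true risk, with a ghost sample of any size.

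Their proof rests on two auxiliary developments. The random split is analyzed through monotonicity lemmas for the hypergeometric tail and its pseudo-inverse, derived with an identity of Berkopec (2007). The ghost sample step quotes the theorem of Greenberg and Mohri (2014) that a binomial variable with mean above 1 reaches its mean with probability above 1/4.

That theorem was first proved by a normal approximation, and Doerr (2018) gave an elementary proof with a case analysis. Pinelis (2021) and Wiklund (2023) deduced it quickly from a monotonicity theorem of Anderson and Samuels (1967), itself a consequence of an extremal theorem of Hoeffding (1956). Most recently, Ai et al. (2026) derived it from log-concavity. The simplest earlier route to the bound that we know is the original argument combined with one of these last proofs.

We keep the classical ghost sample and random split, but invoke none of the auxiliary results. For the random split, we pick the failing split with the most training errors and discard surplus errors, after which the definition of the pseudo-inverse applies directly. This is a form of the usual validity argument for Fisher's exact test. For the ghost sample, we borrow from Pinelis and Wiklund the idea of varying the number of trials at a fixed mean. At an integer mean, the comparison they quote has a one-line proof from two standard identities. Such comparisons go back to Anderson and Samuels and to Jogdeo and Samuels (1968), and we claim no new binomial inequality. The contribution is the short, complete derivation of the bound.

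Section 2 fixes the notation. Section 3 proves the bound and then examines its constant. Section 4 deduces two further bounds, and Section 5 compares the proof with the earlier ones.

## 2. Definitions and Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a nonempty hypothesis class. The true risk of $h$ is $R_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}[h(x)\ne y]$, and $k_S(h)$ is its number of errors on a sample $S$. The growth function $\tau_{\mathcal H}(M)$ is the largest number of distinct vectors $(h(x_1),\dots,h(x_M))$ that $\mathcal H$ produces on $M$ instances. As usual in VC theory, the events under consideration are assumed measurable.

Let $\sigma$ be a uniformly random $m$-element subset of $[M]=\{1,\dots,M\}$. For any fixed $E\subseteq[M]$ of size $K$, the hypergeometric tail is

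$$
\mathrm{Hyp}(k,m,K,M)=\mathbb P_\sigma\big[\,|\sigma\cap E|\le k\,\big]=\sum_{i=0}^k\binom Ki\binom{M-K}{m-i}\Big/\binom Mm .
$$

**Definition 1 (Pseudo-inverse).** For $0\le k<m$ and $\alpha\in(0,1)$, let

$$
\overline{\mathrm{Hyp}}(k,m,\alpha,M)=\min\{K:\mathrm{Hyp}(k,m,K,M)\le\alpha\}.
$$

The minimum exists because the tail vanishes at $K=M$.

## 3. The Hypergeometric Tail Inversion Bound

Section 3.1 contains the entire proof. Section 3.2 shows that its one lemma is no stronger than the theorem requires.

### 3.1 The Main Bound

**Theorem 2 (Leboeuf, LeBlanc and Marchand, 2021).** *Let $\delta\in(0,1)$ and let $m,m'$ be positive integers. Set $\epsilon(m)=1$ and, for $0\le k<m$,*

$$
\epsilon(k)=\frac1{m'}\max\Big\{1,\ \overline{\mathrm{Hyp}}\Big(k,m,\tfrac{\delta}{4\tau_{\mathcal H}(m+m')},m+m'\Big)-1-k\Big\}.
$$

*Then, for every distribution $\mathcal D$,*

$$
\mathbb P_{S\sim\mathcal D^m}\big[\,\forall h\in\mathcal H,\ R_{\mathcal D}(h)\le\epsilon(k_S(h))\,\big]>1-\delta .
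$$

We first prove the binomial inequality, in an equivalent form suited to the theorem.

**Lemma 3.** *If $X$ is binomial with parameters $n$ and $p$, and $j$ is an integer with $1\le j<np$, then $\mathbb P[X>j]>1/4$.*

**Proof.** Write $b_{r,i}(t)=\binom ri t^i(1-t)^{r-i}$, taken to be zero for $i>r$. Let $G_r(t)=\sum_{i>j}b_{r,i}(t)$ be the probability of more than $j$ successes in $r$ trials. For $r\ge j$,

$$
G_{r+1}(t)=G_r(t)+t\,b_{r,j}(t)\qquad\text{and}\qquad G_{r+1}'(t)=(r+1)\,b_{r,j}(t). \tag{1}
$$

The first identity comes from conditioning on the last trial. The second comes from summing $b_{r+1,i}'=(r+1)(b_{r,i-1}-b_{r,i})$ over $i>j$.

The function $b_{r,j}$ is largest at $t=j/r$, since its logarithmic derivative is $(j-rt)/(t(1-t))$. The interval $[\frac j{r+1},\frac jr]$ has length $\frac j{r(r+1)}$, so the mean value theorem and (1) give

$$
G_{r+1}\Big(\frac j{r+1}\Big)\ \ge\ G_{r+1}\Big(\frac jr\Big)-\frac jr\,b_{r,j}\Big(\frac jr\Big)\ =\ G_r\Big(\frac jr\Big). \tag{2}
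$$

Now $n\ge j+1$, and $G_n$ is strictly increasing by (1). Iterating (2), we get

$$
G_n(p)>G_n\Big(\frac jn\Big)\ge G_{j+1}\Big(\frac j{j+1}\Big)=\Big(1-\frac1{j+1}\Big)^{j+1}\ge\frac14 .
$$

The last step is the square of Bernoulli's inequality $(1-\frac1{j+1})^{(j+1)/2}\ge\frac12$. ∎

**Proof of Theorem 2.** Put

$$
M=m+m',\qquad \alpha=\frac{\delta}{4\tau_{\mathcal H}(M)},\qquad K_k=\overline{\mathrm{Hyp}}(k,m,\alpha,M).
$$

Draw a ghost sample $S'\sim\mathcal D^{m'}$ independently of $S$, and say that $h$ *fails* if $k_{S'}(h)>m'\epsilon(k_S(h))$. Let $B$ be the event that some $h\in\mathcal H$ fails. Let $A$ be the event that some $h\in\mathcal H$ has $R_{\mathcal D}(h)>\epsilon(k_S(h))$.

*The ghost sample.* Fix $S\in A$ and a classifier $h$ that witnesses it. Then $j=m'\epsilon(k_S(h))$ is an integer with $1\le j<m'R_{\mathcal D}(h)$, and $k_{S'}(h)$ is binomial with parameters $m'$ and $R_{\mathcal D}(h)$. By Lemma 3,

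$$
\mathbb P[B\mid S]>1/4\qquad\text{for every }S\in A. \tag{3}
$$

*The random split.* Generate $(S,S')$ by drawing $T\sim\mathcal D^M$ and an independent uniform $m$-element set $\sigma\subseteq[M]$. The examples indexed by $\sigma$ form $S$ and the others form $S'$. Fix $T$. Whether $h$ fails depends only on $\sigma$ and on the set $E\subseteq[M]$ of indices where $h$ errs. At most $\tau_{\mathcal H}(M)$ sets $E$ occur.

Fix such an $E$ for which some split fails, and let $k$ be the largest value of $|\sigma\cap E|$ among the failing splits. A split attaining this value has $|E|-k$ ghost errors, so

$$
m'\ \ge\ |E|-k\ >\ m'\epsilon(k).
$$

Hence $\epsilon(k)<1$, so $k<m$, and the formula for $\epsilon(k)$ gives $|E|>K_k-1$. We may therefore fix a subset $E_0\subseteq E$ of size exactly $K_k$. Every failing split satisfies $|\sigma\cap E_0|\le k$, and by Definition 1,

$$
\mathbb P_\sigma\big[\,|\sigma\cap E_0|\le k\,\big]=\mathrm{Hyp}(k,m,K_k,M)\le\alpha .
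$$

Summing over the sets $E$ and averaging over $T$ gives $\mathbb P[B]\le\tau_{\mathcal H}(M)\,\alpha=\delta/4$.

If $\mathbb P[A]\ge\delta$, then (3) would give $\mathbb P[B]>\delta/4$. Thus $\mathbb P[A]<\delta$. ∎

### 3.2 The Tightness of the Constant

One might hope to shorten the proof by avoiding the binomial inequality. However, the theorem for a single classifier already implies it.

**Proposition 4.** *Fix $m'=n\ge2$, $c\ge1$ and a class consisting of one binary classifier. Suppose that Theorem 2 holds for all $m$, $\delta$ and $\mathcal D$ with $c$ in place of $4$. Then, for every integer $j$ with $1\le j<n$, a binomial variable with parameters $n$ and $j/n$ exceeds $j$ with probability at least $1/c$.*

**Proof.** Suppose that $cG_n(j/n)<1$, with $G_n$ as in Lemma 3. By continuity, there are $p\in(j/n,1)$ and $\delta\in(0,1)$ with $G_n(p)<\delta/c$. Choose $\mathcal D$ so that the classifier has risk $p$. Let $k$ count its errors on the first $m$ terms of an infinite i.i.d. sequence, so that $k/m\to p$ almost surely.

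Passing to the complement of $\sigma$ shows that $\mathrm{Hyp}(k,m,k+j+1,m+n)$ is the probability of more than $j$ marked items in $n$ draws without replacement from $m+n$ items, of which $k+j+1$ are marked. As $m\to\infty$ with $n$ fixed, this tends almost surely to $G_n(p)<\delta/c$.

Almost surely, then, all large $m$ satisfy $k<m$ and $\overline{\mathrm{Hyp}}(k,m,\delta/c,m+n)\le k+j+1$. Since the growth function equals 1, the bound is at most $j/n<p$ for these $m$. Its failure probability therefore tends to 1 and eventually exceeds $\delta$, a contradiction. ∎

With $c=4$, this recovers Lemma 3, because $G_n$ is strictly increasing. With $n=2$ and $j=1$, it gives $c\ge4$. So no constant smaller than 4 is valid for all ghost sample sizes.

## 4. More Results from the Main Bound

Leboeuf et al. prove a relative deviation bound and a lower bound, each by a separate symmetrization argument. Neither needs one. We keep the notation $M$, $\alpha$ and $K_k$.

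### 4.1 The Relative Deviation Bound

Set $\eta(m)=0$. For $k<m$, set $u_k=(K_k-1)/M$ and

$$
\eta(k)=\max\Big\{\frac1{\sqrt{m'}},\ \frac M{m'}\cdot\frac{u_k-k/m}{\sqrt{u_k}}\Big\},
$$

where the second entry is read as 0 if $u_k=0$.

**Corollary 5.** *With probability greater than $1-\delta$, every $h\in\mathcal H$ satisfies*

$$
R_{\mathcal D}(h)-k_S(h)/m\le\eta(k_S(h))\sqrt{R_{\mathcal D}(h)}.
$$

**Proof.** Work on the event of Theorem 2, and write $p=R_{\mathcal D}(h)$, $k=k_S(h)$, $q=k/m$ and $\epsilon=\epsilon(k)$. We may assume $p>q$, so that $k<m$. If $p\le1/m'$, then $p-q\le p\le\sqrt{p/m'}$, as required.

Otherwise $\epsilon\ge p>1/m'$, so $m'\epsilon=K_k-1-k$, that is, $u_k=(m'\epsilon+mq)/M$. Consequently $0<u_k\le\epsilon$ and $\epsilon-q=\frac M{m'}(u_k-q)$. Since $(t-q)/\sqrt t$ increases with $t$,

$$
\frac{p-q}{\sqrt p}\le\frac{\epsilon-q}{\sqrt\epsilon}\le\frac{\epsilon-q}{\sqrt{u_k}}\le\eta(k).\qquad∎
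$$

### 4.2 The Lower Bound

**Corollary 6.** *With probability greater than $1-\delta$, every $h\in\mathcal H$ satisfies $R_{\mathcal D}(h)\ge1-\epsilon(m-k_S(h))$.*

**Proof.** The proof of Theorem 2 uses only that each $h$ marks a set of examples, and that these sets have at most $\tau_{\mathcal H}(M)$ traces on $M$ examples. Apply it with the correctly classified examples marked. ∎

To recover the original form, note that $\mathrm{Hyp}(m-k,m,M-K,M)=1-\mathrm{Hyp}(k-1,m,K,M)$ for $k\ge1$. Thus $L_k=M-K_{m-k}$ is the largest $K$ with $\mathrm{Hyp}(k-1,m,K,M)\ge1-\alpha$, and

$$
1-\epsilon(m-k)=\frac1{m'}\min\{m'-1,\ L_k+1-k\}.
$$

## 5. Comparison to Other Proofs

For the random split, the original proof expands the failure probability as a sum over classifiers and error counts. It uses monotonicity of the pseudo-inverse in $k$ to truncate the inner sum at a largest index, reassembles the terms into a tail, and then applies monotonicity of the tail in $K$. Our $k$ plays the role of that largest index. But the failing splits need only be *contained* in a tail event, and passing to $E_0$ makes this the very event of Definition 1. The expansion, both monotonicity lemmas and Berkopec's identity drop out. The explicit formula for the hypergeometric probabilities is never used.

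For the ghost sample, the proofs of the binomial inequality rely on the following tools.

| Proof | Tools |
|---|---|
| Greenberg and Mohri (2014) | The Camp–Paulson approximation with an explicit error term, numerical estimates, and a separate case for $j=1$ |
| Doerr (2018) | The binomial median theorem, Robbins's form of Stirling's formula, and an analysis of small cases |
| Pinelis (2021), Wiklund (2023) | The Anderson–Samuels and Hoeffding comparison theorems (Pinelis gives a second proof by the Berry–Esseen bound) |
| Ai et al. (2026) | A general tail theorem for log-concave survival sequences, proved in two cases by geometric majorants |
| Lemma 3 | The mean value theorem and Bernoulli's inequality |

Several of these papers prove more than Lemma 3. Theorem 2 needs only an integer threshold $j$, and at the corresponding point $j/r$ the slope of $G_{r+1}$ is maximal. This is why the single line (2) can replace the comparison theorems.

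## 6. Conclusion

The hypergeometric tail inversion bound follows from an elementary binomial comparison, one inclusion of events and a union bound. The binomial inequality behind it is in turn a consequence of the bound, and the constant 4 cannot be lowered uniformly in the ghost sample size.
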